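\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\w}{\mathcal{W}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{How far a linear game can lie from the weighted games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weighted games on $n$ players form a subposet of the poset of linear games, in which the distance between two games is the number of coalitions on which they disagree. We prove that the greatest distance from a linear game to its nearest weighted game is
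$$2^{n-1}\left(1-\Theta\left(\sqrt{\frac{\log\log n}{\log n}}\right)\right).$$
Thus a total ordering of the players does not guarantee that any weighted game predicts the outcome much better than a coin toss. A distance of this form is attained by a game with one generator, and also by a self-dual game. We determine the order of the second term whenever prescribed blocks of players are required to be equally desirable. Finally, we show that a single vertical line in the space of quotas and weights passes within distance $2^{n-1}(1-c/\sqrt{\log n})$ of every linear game, and that no vertical line does better except in the constant $c>0$.
\end{abstract}

\maketitle

\section{Introduction}

A yes-or-no voting rule is \emph{linear} (or \emph{complete}) if its players can be ranked so that a winning coalition keeps winning when it gains a member, or exchanges a member for a stronger player. Every weighted game is linear, and from six players on there are linear games that are not weighted. Still, one might hope that a ranking of the players makes a game weighted to a first approximation. The purpose of this article is to determine how good that approximation is in the worst case.

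Mason and Parsley~\cite{MP}, building on work of Krohn and Sudh\"olter~\cite{KS}, study the poset $J_n$ of linear games and its subposet $\w_n$ of weighted games. They show that raising the quota above generic fixed weights traces a maximal chain of $\w_n$. They also give a test for weightedness that applies to the games one step from $\w_n$ in the Hasse diagram of $J_n$, and they ask how many games it reaches. We consider the other end of this question: how many steps from $\w_n$ are needed to reach \emph{all} of $J_n$?

Fewer than $2^{n-1}$ steps always suffice, because the top and bottom of $J_n$ are weighted. Theorem~\ref{thm:far}, the first of our two main results, shows that \emph{this trivial bound is asymptotically sharp}. Write the distance from a game $v$ to $\w_n$ as $2^{n-1}(1-\kappa(v))$, so that $\kappa(v)$ is the largest correlation of $v$ with a weighted game under uniformly random votes. We construct linear games with $\kappa(v)=O(\sqrt{\log\log n/\log n})$. One is self-dual, and hence proper. Another has a single generator, and so belongs to the class studied in~\cite{FP} and~\cite[Section 3.5]{MP}.

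Our second main result, Theorem~\ref{thm:near}, shows that these examples are optimal up to a constant factor in $\kappa$. Together the two theorems give
\begin{equation}\label{eq:main}
\min_{v\in J_n}\kappa(v)=\Theta\left(\sqrt{\frac{\log\log n}{\log n}}\right).
\end{equation}
We also take the hierarchy of the players into account. Suppose that consecutive blocks of $n_1,\ldots,n_k$ players, strongest first, are required to be equally desirable. Then the minimum is $\Theta(\sqrt{(1+\log H)/H})$, where $H=\sum_j n_j/(n_1+\cdots+n_j)$ and the implied constants are absolute.

Most of this correlation is available without adapting the weights to the game. Give the $r$th strongest player the weight $1/\sqrt r$. Theorem~\ref{thm:line} shows that for every linear game, some quota produces a correlation of order at least $1/\sqrt{\log n}$, and that no fixed weights guarantee a larger order.

The failure of weightedness has been measured in several other ways: by the length of a trade~\cite{GS,TZ}, by dimension~\cite{FP,OS}, and by the critical threshold value~\cite{HKKPP}. Kurz~\cite{Kurz} compares the power distributions of linear and weighted games. Einy and Haimanko~\cite{EH} study approximate weightedness under the stronger assumption that the desirability relation on \emph{coalitions} is complete.

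The work closest to ours comes from the analysis of Boolean functions. Benjamini, Kalai and Schramm~\cite{BKS} show that a sequence of monotone functions is noise sensitive exactly when it is asymptotically uncorrelated with all weighted majorities. The standard examples, such as the tribes function of Ben-Or and Linial~\cite{BL}, are not linear games. O'Donnell and Wimmer~\cite{OW} prove that every monotone function has correlation $\Omega(\log n/\sqrt n)$ with a constant, a dictator, or majority rule. We know of no better earlier lower bound for the minimum in~\eqref{eq:main}, and of no earlier proof that it tends to zero. Apart from textbook facts, our proofs rely on one outside result, a theorem of Keller and Kindler~\cite{KK}.

Section~\ref{sec:background} supplies the background on games and on random votes. In Section~\ref{sec:far} we bound the correlation of a game with all weighted games at once, and then build our examples. Section~\ref{sec:near} contains the matching bound and its consequences. We close with some open problems in Section~\ref{sec:future}.

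\section{Background}\label{sec:background}

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line. Logarithms are natural unless marked otherwise, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Linear and weighted games}

As in~\cite{MP}, the players $[n]=\{1,\ldots,n\}$ are numbered by increasing strength. Let $K(r)$ be the \emph{committee} consisting of the $r$ strongest players. The poset $M(n)$ consists of all coalitions, with
$$B\ge A \quad\Longleftrightarrow\quad |B\cap K(r)|\ge |A\cap K(r)| \ \text{ for all } r.$$
It is a lattice. The meet of two coalitions is found by taking the smaller of their two counts for each $r$.

A \emph{simple game} $v$ is given by a family $W_v$ of winning coalitions that contains $[n]$, omits $\emptyset$, and is closed under taking supersets. The set $J_n$ of \emph{linear games} consists of those $v$ for which $W_v$ is a filter of $M(n)$. The minimal elements $A_1,A_2,\ldots$ of this filter are the \emph{generators} of $v$, and we write $v=\langle A_1,A_2,\ldots\rangle$. A game is \emph{proper} if at most one coalition in each complementary pair wins, and \emph{self-dual} if exactly one does.

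A \emph{weight vector} is a nonzero $\ww$ with $w_n\ge\cdots\ge w_1\ge0$; we do not normalize it. For $0<q\le\sum w_i$, the \emph{weighted game} $(q:\ww)$ is won by the coalitions of total weight at least $q$. These games form $\w_n\subset J_n$. The games obtained by fixing $\ww$ and varying $q$ are said to lie on the \emph{vertical line} above $\ww$.

\begin{definition}
A composition $\gamma=(n_1,\ldots,n_k)$ of $n$ divides the players, strongest first, into consecutive blocks $B_1,\ldots,B_k$ with $|B_j|=n_j$. Let $J_\gamma$ be the set of games in $J_n$ in which players of the same block are \emph{equally desirable}, meaning that interchanging them preserves the game. We put
$$N_j=n_1+\cdots+n_j, \qquad H(\gamma)=\sum_{j=1}^k\frac{n_j}{N_j}.$$
\end{definition}

Observe that $1\le H(\gamma)\le\min(k,1+\log n)$. For $\gamma=(1,\ldots,1)$ we have $J_\gamma=J_n$ and $H(\gamma)=1+\frac12+\cdots+\frac1n$. Our bounds are expressed through the decreasing function
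$$\Phi(h)=\sqrt{\frac{1+\log h}{h}},\qquad h\ge1 .$$

\subsection{Random votes}

We refer to~\cite{OD} for the standard notions in this subsection. Identify a coalition $A$ with the vector $x\in\{-1,1\}^n$ in which $x_i=1$ exactly when $i\in A$. Identify a game $v$ with the function equal to $1$ on winning coalitions and $-1$ on losing ones. Unless we say otherwise, $x$ is uniformly distributed. Hoeffding's inequality states that $\Pr(|a\cdot x|\ge t\|a\|)\le2e^{-t^2/2}$ for $a\ne 0$ and $t\ge0$.

For a real function $F$ on $\{-1,1\}^n$, set
$$D_iF(x)=\tfrac12\left(F(x^{i\to1})-F(x^{i\to-1})\right),\qquad |\nabla F|=\Big(\sum_i (D_iF)^2\Big)^{1/2}.$$
For a simple game, $D_iv(x)\in\{0,1\}$, and player $i$ is \emph{pivotal} at $x$ when it equals $1$. The \emph{Banzhaf value} of player $i$ is $\beta_i(v)=\E[D_iv]=\E[x_iv]$. Bessel's inequality gives $\|\beta(v)\|\le1$.

For $0\le\rho\le1$, the \emph{noise operator} is $T_\rho F(x)=\E[F(y)]$, where the $y_i\in\{-1,1\}$ are independent with means $\rho x_i$. For any $F,G$ and $0<\epsilon\le1$,
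\begin{equation}\label{eq:cov}
\E\left[F\,(G-T_{1-\epsilon}G)\right]=\int_{1-\epsilon}^1\sum_i\E\left[D_iF\cdot T_\rho D_iG\right]d\rho ,
\end{equation}
since in terms of Fourier coefficients both sides equal $\sum_S(1-(1-\epsilon)^{|S|})\hat F(S)\hat G(S)$. When $\epsilon=1$ the left side is $\Cov(F,G)$. In particular, increasing functions have nonnegative covariance.

Suppose that $|G|\le1$ and $\rho<1$, and fix $x$. The variables $(y_i-\rho x_i)/\sqrt{1-\rho^2}$ are orthonormal, and their inner products with $G(y)$ are $\sqrt{1-\rho^2}\;T_\rho D_iG(x)$. Bessel's inequality therefore gives $\sum_i(T_\rho D_iG(x))^2\le1/(1-\rho^2)\le 1/(1-\rho)$. Applying Cauchy--Schwarz in~\eqref{eq:cov}, we obtain the familiar estimate
\begin{equation}\label{eq:grad}
\E\left[F\,(G-T_{1-\epsilon}G)\right]\le2\sqrt\epsilon\;\E|\nabla F| \qquad\text{whenever } |G|\le 1.
\end{equation}

The next result is a quantitative form of the main theorem of~\cite{BKS}. We have rewritten it for $\pm1$ values and slightly weakened its constants.

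\begin{theorem}[{\cite[Theorem 4]{KK}}]\label{thm:KK}
For every simple game $v$ and $0<\epsilon\le1$,
$$\E[v\,T_{1-\epsilon}v]-(\E v)^2\le 80\left(\|\beta(v)\|^2\right)^{\epsilon/5}.$$
\end{theorem}

\subsection{Distance and correlation}

Let $d(u,v)$ be the number of coalitions on which $u$ and $v$ disagree. For linear games this is their distance in the Hasse diagram of $J_n$. Indeed, each edge changes one coalition, and either game can be turned into the game won by $W_u\cap W_v$ by deleting one generator at a time.

\begin{definition}
The \emph{correlation} of two games is $\E[uv]=1-2^{1-n}d(u,v)$. For $v\in J_n$ and a weight vector $\ww$, we define
$$\kappa(v)=\max_{g\in\w_n}\E[vg],\qquad \kappa_\ww(v)=\max_{g=(q:\ww)}\E[vg],$$
where the second maximum is over quotas. Thus $d(v,\w_n)=2^{n-1}(1-\kappa(v))$.
\end{definition}

\begin{example}\label{ex:8741}
A coalition wins in $v=\langle8741\rangle\in J_9$ when it has at least two members in $K(3)$, three in $K(6)$, and four in $K(9)$. So $v\in J_\gamma$ for $\gamma=(3,3,3)$, and $H(\gamma)=11/6$. This game is unweighted~\cite{MP}, but it differs from $(22:9,9,9,3,3,3,1,1,1)$ only on the coalition $987$. Hence $\kappa(v)=1-2^{-8}$. \hfill$\Diamond$
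\end{example}

\begin{lemma}\label{lem:thresholds}
Let $v\in J_n$, let $\ww$ be a weight vector, and let $L=\ww\cdot x/\|\ww\|$. With $\delta=\kappa(v)$,
$$|\E v|<\delta \qquad\text{and}\qquad \left|\E[v\,\one_{L\ge t}]\right|\le\delta\ \text{ for all real } t.$$
If all the weights are positive, the same holds with $\delta=\kappa_\ww(v)$.
\end{lemma}

\begin{proof}
The correlations of $v$ with $\langle1\rangle$ and $\langle[n]\rangle$ are $\E v+2^{1-n}$ and $-\E v+2^{1-n}$. Both games are weighted, and both lie above every positive weight vector. This proves the first inequality. The function $g=2\cdot\one_{L\ge t}-1$ is either constant or a game on the line above $\ww$, so $\E[vg]\le\delta$. Since $v$ and $g$ are increasing, $\E[vg]\ge\E v\,\E g\ge-\delta$. Finally, $\E[v\one_{L\ge t}]=\frac12(\E[vg]+\E v)$.
\end{proof}

\section{Linear games far from every weighted game}\label{sec:far}

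This section is devoted to the following theorem.

\begin{theorem}\label{thm:far}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item For every composition $\gamma$, some game $v\in J_\gamma$ with one generator satisfies $\kappa(v)\le C\,\Phi(H(\gamma))$.
\item For every $n\ge3$, some self-dual game $v\in J_n$ has both $\kappa(v)$ and $\|\beta(v)\|$ at most $C\sqrt{\log\log n/\log n}$.
\end{enumerate}
\end{theorem}

We first show that small Banzhaf values force a small covariance with every weighted game. We then find nearly balanced linear games with small Banzhaf values.

\subsection{Covariance with a weighted game}

A qualitative form of the first step follows from~\cite{BKS}. To obtain the correct order we need a bound that is linear in $\|\beta(v)\|$, however irregular the weights may be.

\begin{proposition}\label{prop:cov}
For every weight vector $\ww$ there is a vector $b$ with $\|b\|\le2\pi$ such that
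$$\Cov(v,g)\le b\cdot\beta(v)$$
for every simple game $v$ and every game $g$ on the vertical line above $\ww$. In particular, every $v\in J_n$ satisfies
\begin{equation}\label{eq:kappabeta}
\kappa(v)\le2\pi\|\beta(v)\|+|\E v| .
\end{equation}
\end{proposition}

\begin{proof}
Write $g=2\cdot\one_{\ww\cdot x\ge t}-1$. If $w_i=0$ then $D_ig=0$; we set $b_i=0$ and ignore such players. Fix $0\le\rho<1$ and put $\sigma=\sqrt{1-\rho^2}$. Our strategy is to bound $T_\rho D_ig(x)$ by a number that depends on neither $x$ nor $t$.

Let $\eta_1,\ldots,\eta_n$ be independent, each equal to $2$ with probability $\sigma^2/8$, to $-2$ with probability $\sigma^2/8$, and to $0$ otherwise. Fix $x$, take $y$ as in the definition of $T_\rho$, and set
$$X_i=\sum_{l\ne i}w_ly_l,\qquad Y_i=\sum_{l\ne i}w_l\eta_l,\qquad p_i(\rho)=\Pr(|Y_i|<2w_i).$$
For every real $\theta$,
$$\left|\E e^{\mathrm i\theta X_i}\right|=\prod_{l\ne i}\sqrt{1-\sigma^2\sin^2(\theta w_l)}\le\prod_{l\ne i}\left(1-\tfrac{\sigma^2}{2}\sin^2(\theta w_l)\right)=\E e^{\mathrm i\theta Y_i}.$$
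The tent function $\Lambda(z)=\max(0,1-|z|/(2w_i))$ can be written as $\int e^{\mathrm i\theta z}\,d\nu(\theta)$, where $\nu$ is a probability measure (the Fej\'er kernel). Integrating the last display against $\nu$ gives $\E\Lambda(X_i-t)\le\E\Lambda(Y_i)$. Player $i$ can be pivotal for $g$ at $y$ only if $|X_i-t|\le w_i$, and then $\Lambda(X_i-t)\ge\frac12$. Therefore
\begin{equation}\label{eq:sup}
T_\rho D_ig(x)\le2\,\E\Lambda(X_i-t)\le2\,\E\Lambda(Y_i)\le2p_i(\rho).
\end{equation}

Next we bound the vector $p(\rho)$. With $Y=\sum_lw_l\eta_l$, we have
$$\E[\eta_i\sgn Y]=\frac{\sigma^2}{4}\,\E\left[\sgn(Y_i+2w_i)-\sgn(Y_i-2w_i)\right]\ge\frac{\sigma^2}{2}\,p_i(\rho).$$
The variables $\eta_i/\sigma$ are orthonormal, so Bessel's inequality gives $\|p(\rho)\|\le2/\sigma$.

Now let $b_i=\int_0^12p_i(\rho)\,d\rho$. Then $\|b\|\le\int_0^14(1-\rho^2)^{-1/2}d\rho=2\pi$. Since $D_iv\ge0$, substituting~\eqref{eq:sup} into~\eqref{eq:cov} with $\epsilon=1$ gives $\Cov(v,g)\le b\cdot\beta(v)$. Inequality~\eqref{eq:kappabeta} follows from $\E[vg]=\Cov(v,g)+\E v\,\E g$.
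\end{proof}

\subsection{Nested committees}

Our examples resemble Example~\ref{ex:8741}, except that there are many committees and their sizes grow geometrically.

\begin{definition}
For $m\ge4$, a \emph{ladder} of length $m$ is a sequence of integers $r_1<\cdots<r_m\le n$ with $r_1\ge2^m$ and $r_{j+1}\ge2r_j$. Its \emph{tallies} are $s_j=\sum_{i\in K(r_j)}x_i$, and its \emph{layers} are $Q_j=K(r_j)\setminus K(r_{j-1})$, where $r_0=0$.
\end{definition}

A nonconstant $\pm1$-valued function that is increasing in the tallies is a linear game. Each layer has at least $2^m\ge m^2$ members, and a sum of $N$ independent uniform signs takes no value with probability above $N^{-1/2}$. Hence
\begin{equation}\label{eq:atoms}
\Pr(s_j=t\mid s_1,\ldots,s_{j-1})\le 1/m \qquad\text{for all } j \text{ and } t.
\end{equation}
Summing a geometric series also gives
\begin{equation}\label{eq:geom}
\sum_{l\ge j}r_l^{-1/2}\le4r_j^{-1/2}.
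\end{equation}

\begin{lemma}\label{lem:ladder}
If $H=H(\gamma)\ge16$, then $N_1,\ldots,N_k$ contains a ladder of length $m\ge H/5$.
\end{lemma}

\begin{proof}
Select $N_1$. After selecting a number $r$, select the least $N_j\ge2r$, if there is one. Suppose that $m'$ numbers are selected. Every $N_j$ lies in $[r,2r)$ for some selected $r$. The indices with $N_j$ in this interval contribute at most $2$ to $H$: the first contributes at most $1$, and the others have $N_j\ge r$ and total block size less than $r$. So $m'\ge H/2\ge8$. Keep the largest $m=\lfloor m'/2\rfloor$ selected numbers. The least of these is at least $2^{m'-m}\ge2^m$. Moreover $m\ge4$ and $m\ge H/4-1/2\ge H/5$.
\end{proof}

The next lemma shows that the Banzhaf values are small when each committee can be disregarded at little cost.

\begin{lemma}\label{lem:drop}
Let $v$ be a simple game that depends only on the tallies of a ladder of length $m$. Suppose that for each $j$ there is a $\pm1$-valued function $v_j$ of the tallies other than $s_j$ such that $\Pr(v\ne v_j)\le3/m$. Then $\|\beta(v)\|\le C\,\Phi(m)$.
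\end{lemma}

\begin{proof}
The players in $Q_j$ have a common Banzhaf value $\alpha_j$, and those outside $K(r_m)$ have value $0$. Let $\bar x_j$ be the average vote in $Q_j$. Put $\bar x_{m+1}=0$, $\alpha_{m+1}=0$, and $Z_j=\bar x_j-\bar x_{j+1}$, so that $\alpha_j-\alpha_{j+1}=\E[vZ_j]$.

For $j<m$, the function $v_j$ is symmetric in the players of $Q_j\cup Q_{j+1}$. The function $v_m$ does not depend on the players of $Q_m$. In either case $\E[v_jZ_j]=0$, and so
$$\alpha_j-\alpha_{j+1}=\E[(v-v_j)Z_j]\le2\,\E\left[|Z_j|\one_{v\ne v_j}\right].$$
Since $|Q_j|\ge r_j/2$ for all $j$ and $|Q_{j+1}|\ge r_j$ for $j<m$, the linear form $Z_j$ has variance at most $3/r_j$. Put $p=3/m$ and $\tau=\sqrt{2\log(2/p)}\ge1$. By Hoeffding's inequality,
$$\sqrt{r_j/3}\;\E\left[|Z_j|\one_{v\ne v_j}\right]\le\int_0^\infty\min\left(p,2e^{-t^2/2}\right)dt\le p\tau+\frac p\tau\le\frac{C\sqrt{\log m}}{m}.$$
Adding the differences and using~\eqref{eq:geom}, we find $\alpha_j\le C\sqrt{\log m}/(m\sqrt{r_j})$. Thus $\|\beta(v)\|^2\le\sum_jr_j\alpha_j^2\le C(\log m)/m$.
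\end{proof}

\subsection{The two constructions}

In both games the committees are consulted in order of size, and each is given about the same chance of ending the process. This way of setting thresholds is the ``error spending'' of sequential testing~\cite{LD}. The first game is an analogue of tribes~\cite{BL}. Disjoint tribes are replaced by the scales of one random walk, whose weak dependence is familiar from the Darling--Erd\H{o}s theorem~\cite{DE}.

\begin{proof}[Proof of Theorem~\ref{thm:far}]
We begin with the first statement. If $H=H(\gamma)<16$, then $\langle[n]\rangle$ will do for a suitable $C$. Otherwise take the ladder of Lemma~\ref{lem:ladder}. We choose thresholds $t_1,\ldots,t_m$ in turn. Write $G_j$ for the event that $s_l\ge t_l$ for all $l\le j$, so that $G_0$ is certain. Let $t_j$ be the largest possible value of $s_j$ for which $\Pr(G_j)\ge1-j/(2m)$. There is such a value, since $t_j=-r_j$ gives $G_j=G_{j-1}$. By maximality, $\Pr(G_{j-1}\text{ and }s_j>t_j)<1-j/(2m)$. So~\eqref{eq:atoms} gives
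\begin{equation}\label{eq:spend}
1-\frac j{2m}\le\Pr(G_j)\le1-\frac j{2m}+\frac1m .
\end{equation}

Let $v$ be won by the coalitions in $G_m$. Then $0\le\E v\le2/m$, so $v$ is nonconstant. It is increasing in the tallies, and each committee is a union of blocks, so $v\in J_\gamma$. The winning coalitions are defined by lower bounds on the counts $|A\cap K(r_j)|$, so they are closed under meets in $M(n)$. Hence $v$ has one generator.

Obtain $v_j$ by omitting the requirement $s_j\ge t_j$. It can differ from $v$ only on $G_{j-1}\setminus G_j$, which has probability at most $3/(2m)$ by~\eqref{eq:spend}. Lemma~\ref{lem:drop} and~\eqref{eq:kappabeta} give $\kappa(v)\le C\Phi(m)+2/m$. Since $m\ge H/5$, this is at most $C\Phi(H)$.

Now we prove the second statement. For $n<256$ the dictator game will do. Otherwise put $m=\lfloor\frac12\log_2n\rfloor$ and use the ladder $r_j=2^{m+j}-1$. Write $U_j$ for the event that $|s_l|\le t_l$ for all $l\le j$. For $j<m$, let $t_j$ be the least nonnegative integer for which $\Pr(U_j)\ge1-j/m$. Minimality and~\eqref{eq:atoms} give $\Pr(U_j)\le1-j/m+2/m$. Put $t_m=0$. Then $U_m$ is empty, because $r_m$ is odd. It follows that $\Pr(U_{j-1}\setminus U_j)\le3/m$ for every $j\le m$. Define
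$$v(x)=\sgn s_j,\qquad\text{where $j$ is the first index with } |s_j|>t_j .$$

Since $v(-x)=-v(x)$, exactly one coalition in each complementary pair wins. To see that $v$ is linear, suppose that a coalition wins at stage $j$, and raise its tallies. We still have $s_j>t_j$, and $s_l\ge-t_l$ for all $l<j$. So the new coalition wins at stage $j$ or earlier.

Obtain $v_j$ by skipping stage $j$, with outcome $-1$ if no stage decides. It can differ from $v$ only on $U_{j-1}\setminus U_j$. Lemma~\ref{lem:drop} gives $\|\beta(v)\|\le C\Phi(m)\le C\sqrt{\log\log n/\log n}$. As $\E v=0$, inequality~\eqref{eq:kappabeta} bounds $\kappa(v)$ as well.
\end{proof}

\begin{remark}\label{rmk:combinations}
The proof of Proposition~\ref{prop:cov} never uses the order of the weights. So our bounds also hold against weighted games that rank the players differently. They extend to rules built from several weighted games. If $G$ is any $\pm1$-valued function of the outcomes of weighted games $g_1,\ldots,g_\ell$, then $|D_iG|\le\sum_aD_ig_a$, and~\eqref{eq:cov} gives $|\Cov(v,G)|\le\sum_a\Cov(v,g_a)$. Thus our two examples in $J_n$ have correlation $o(1)$ with every such $G$ when $\ell=o(\sqrt{\log n/\log\log n})$. \hfill$\Diamond$
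\end{remark}

\section{Finding a correlated weighted game}\label{sec:near}

We now show that Theorem~\ref{thm:far} cannot be improved beyond its constant. Fix a composition $\gamma$ and put $H=H(\gamma)$.

\begin{theorem}\label{thm:near}
There is an absolute constant $c>0$ such that $\kappa(v)\ge c\,\Phi(H)$ for every $v\in J_\gamma$.
\end{theorem}

The proof takes place mostly on one vertical line. Let $\ww_\gamma$ be the weight vector with $w_i=N_j^{-1/2}$ for $i\in B_j$. The $r$th strongest player has weight at most $r^{-1/2}$, so
\begin{equation}\label{eq:moments}
\sum_iw_i^2=H,\qquad \sum_iw_i^3\le3 .
\end{equation}

\begin{theorem}\label{thm:line}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item Every $v\in J_\gamma$ satisfies $\kappa_{\ww_\gamma}(v)\ge c/\sqrt H$.
\item For every weight vector $\ww$, some weighted game $v\in J_\gamma$ satisfies $\kappa_\ww(v)\le C/\sqrt H$.
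\end{enumerate}
\end{theorem}

Our plan follows the proof by Eldan, Kindler, Lifshitz and Minzer~\cite{EKLM} of an inequality of Eldan and Gross~\cite{EG}: small Banzhaf values force sensitivity to noise, and sensitivity to noise forces $\E|\nabla v|$ to be large. For linear games we bound $\E|\nabla v|$ in terms of the correlation of $v$ with the linear form $\ww_\gamma\cdot x$. (The weights $1/\sqrt r$ also arise in the study of $\E|\nabla v|$ for halfspaces~\cite{KOS}.)

It remains to pass from a linear form to a weighted game. The general theorem for this purpose, due to Keller and Klein~\cite[Theorem 1.8]{KKl}, would lose exactly the factor $\sqrt{\log H}$ that we seek. We avoid the loss by means of a smooth cutoff.

\subsection{Pivotal players}

In this subsection, $w_i$ denotes the weight of player $i$ in $\ww_\gamma$.

\begin{lemma}\label{lem:pivotal}
There are an absolute constant $R$ and a function $\xi\ge0$ with $\E\xi\le1/20$ such that every $v\in J_\gamma$ satisfies, at every $x$,
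$$|\nabla v|\le\sqrt R\,\sum_iw_iD_iv+\xi .$$
\end{lemma}

\begin{proof}
Choose $R\ge4$ with $\sum_{N>R}2\sqrt N e^{-N/8}\le1/20$. Let $\xi(x)$ be the sum of $\sqrt{N_j}$ over those $j$ for which $N_j>R$ and $|\sum_{i\in K(N_j)}x_i|>N_j/2$. Hoeffding's inequality gives $\E\xi\le1/20$.

Fix $x$, let $A$ be the corresponding coalition, and let $P$ be the set of pivotal players, so that $|\nabla v|=\sqrt{|P|}$. We may assume that $P$ is nonempty. Let $B_j$ be the weakest block that meets $P$, and take $i\in P\cap B_j$. We claim that
$$P=\{l\in K(N_j): x_l=v(x)\}.$$
A pivotal player always votes with the outcome, which gives one inclusion. For the other, let $l\in K(N_j)$ vote with the outcome. Then $l$ is at least as desirable as $i$. If $A$ wins, then $A\setminus\{i\}$ loses, and hence so does $A\setminus\{l\}$. If $A$ loses, then $A\cup\{i\}$ wins, and hence so does $A\cup\{l\}$. This proves the claim.

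Every member of $P$ has weight at least $N_j^{-1/2}$. If $|P|\ge N_j/R$, it follows that
$$\sum_lw_lD_lv\ge|P|/\sqrt{N_j}\ge\sqrt{|P|/R}.$$
Otherwise $N_j>R$ and $|P|<N_j/4$. By the claim, fewer than a quarter of the members of $K(N_j)$ then vote with the outcome, so $\xi(x)\ge\sqrt{N_j}\ge\sqrt{|P|}$.
\end{proof}

\begin{proposition}\label{prop:stable}
There is an absolute constant $C_0$ such that for every $v\in J_\gamma$ and $0<\epsilon\le1$,
$$\E[v\,T_{1-\epsilon}v]\ge\frac12-C_0\sqrt{\epsilon H}\;\kappa_{\ww_\gamma}(v).$$
\end{proposition}

\begin{proof}
Put $\delta=\kappa_{\ww_\gamma}(v)$, $u_i=w_i/\sqrt H$, and $L=\sum u_ix_i$, so that $\sum u_i^2=1$. Fix, once and for all, a smooth compactly supported function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-4,4]$ and satisfies
$$|\chi'|\le\frac1{20},\qquad|\chi''|\le\frac1{60\sqrt R}.$$
A sufficiently wide dilation of a standard bump function has these properties.

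Let $F=\chi(L)\,v$. Chebyshev's inequality gives $\E|v-F|\le1/16$. Since $|v-T_{1-\epsilon}v|\le2$, inequality~\eqref{eq:grad} yields
\begin{equation}\label{eq:step1}
1-\E[v\,T_{1-\epsilon}v]=\E[v\,(v-T_{1-\epsilon}v)]\le\frac18+2\sqrt\epsilon\;\E|\nabla F| .
\end{equation}
Reversing vote $i$ changes $L$ by $2u_i$ in absolute value, so $|D_iF|\le\chi(L)D_iv+u_i/20$. Hence $|\nabla F|\le\chi(L)|\nabla v|+1/20$, and Lemma~\ref{lem:pivotal} gives
\begin{equation}\label{eq:step2}
\E|\nabla F|\le\sqrt{RH}\,\sum_iu_i\,\E[\chi(L)D_iv]+\frac1{10}.
\end{equation}

We now sum by parts. If $x'$ denotes $x$ with vote $i$ reversed, then $D_iv(x)=\frac12x_i(v(x)-v(x'))$. Substituting $x'$ for $x$ in the second term gives
$$\E[\chi(L)D_iv]=\tfrac12\,\E\left[x_iv\,\big(\chi(L)+\chi(L-2u_ix_i)\big)\right].$$
By Taylor's theorem, this is at most $\E[v\,(x_i\chi(L)-u_i\chi'(L))]+u_i^2/(60\sqrt R)$. Multiply by $u_i$, sum over $i$, and use~\eqref{eq:moments}. With $\psi(t)=t\chi(t)-\chi'(t)$, the result is
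\begin{equation}\label{eq:step3}
\sum_iu_i\,\E[\chi(L)D_iv]\le\E[v\,\psi(L)]+\frac{1}{20\sqrt R\,H^{3/2}} .
\end{equation}

Because $\psi$ has compact support, $\psi(L)=\int\psi'(t)\one_{L\ge t}\,dt$. Lemma~\ref{lem:thresholds} then gives $\E[v\psi(L)]\le C_1\delta$, where $C_1=\int|\psi'|$ is an absolute constant. Since $H\ge1$, inequalities~\eqref{eq:step2} and~\eqref{eq:step3} combine to give
$$\E|\nabla F|\le C_1\sqrt{RH}\,\delta+\frac3{20}.$$
Insert this in~\eqref{eq:step1}. As $\frac18+\frac3{10}<\frac12$, the proposition holds with $C_0=2C_1\sqrt R$.
\end{proof}

\subsection{One vertical line}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Let $v\in J_\gamma$ and $\delta=\kappa_{\ww_\gamma}(v)$. By Lemma~\ref{lem:thresholds}, $\E[v\,T_0v]=(\E v)^2\le\delta\le\sqrt H\delta$. Proposition~\ref{prop:stable} with $\epsilon=1$ now gives $(C_0+1)\sqrt H\,\delta\ge\frac12$, which is the first statement.

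For the second statement we may assume that $H\ge16$. Take the ladder of Lemma~\ref{lem:ladder}, and let $v^{(j)}\in J_\gamma$ be the weighted game that is won when $s_j>0$. By~\eqref{eq:atoms}, $|\E v^{(j)}|=\Pr(s_j=0)\le1/m$. The Banzhaf values of $v^{(j)}$ vanish outside $K(r_j)$. Inside $K(r_j)$ they are equal, and hence at most $r_j^{-1/2}$. By~\eqref{eq:geom}, the entries of $\sum_j\beta(v^{(j)})$ on the layer $Q_l$ are at most $4r_l^{-1/2}$, so this vector has norm at most $4\sqrt m$.

Let $b$ be the vector that Proposition~\ref{prop:cov} associates to $\ww$. Then $\sum_jb\cdot\beta(v^{(j)})\le8\pi\sqrt m$, so $b\cdot\beta(v^{(j)})\le8\pi/\sqrt m$ for some $j$. Since $b$ does not depend on the quota, $\kappa_\ww(v^{(j)})\le8\pi/\sqrt m+1/m\le C/\sqrt H$.
\end{proof}

\subsection{The matching bound}

To gain the remaining factor we use a second vertical line, the one above the Banzhaf vector of the game. The following lemma is a form of~\cite[Proposition 3.2]{MN}; we include the short proof.

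\begin{lemma}\label{lem:banzhaf}
Every $v\in J_n$ satisfies $\|\beta(v)\|^2\le3\kappa(v)$.
\end{lemma}

\begin{proof}
Write $\beta=\beta(v)$ and $\kappa=\kappa(v)$. The vector $\beta$ is nonnegative and nonzero, and linearity gives $\beta_{i+1}-\beta_i=\E[(x_{i+1}-x_i)v]\ge0$. So $\beta$ is a weight vector. Let $L=\beta\cdot x/\|\beta\|$. For $a>0$, let
$$L_a=-a+\int_{-a}^a\one_{L\ge t}\,dt$$
be its truncation to $[-a,a]$. Lemma~\ref{lem:thresholds} gives $\kappa>0$ and $\E[vL_a]\le3a\kappa$. Also $|L-L_a|\le L^2/(4a)$. Hence $\|\beta\|=\E[vL]\le3a\kappa+1/(4a)$, and we take $a=(12\kappa)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
If $\log H<140$, the theorem follows from Theorem~\ref{thm:line}. If $\kappa(v)\ge\frac13H^{-1/4}$, it follows from $\Phi(H)\le\sqrt2\,H^{-1/4}$. So assume that neither condition holds. Then $(\E v)^2\le1/9$ by Lemma~\ref{lem:thresholds}, and $\|\beta(v)\|^2\le H^{-1/4}$ by Lemma~\ref{lem:banzhaf}. Put $\epsilon=140/\log H$. Theorem~\ref{thm:KK} gives
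$$\E[v\,T_{1-\epsilon}v]\le\frac19+80H^{-\epsilon/20}=\frac19+80e^{-7}<\frac14 .$$
Comparing this with Proposition~\ref{prop:stable}, we conclude that
$$\kappa(v)\ge\kappa_{\ww_\gamma}(v)\ge\frac1{4C_0\sqrt{\epsilon H}}=\frac1{4C_0}\sqrt{\frac{\log H}{140H}}\ge c\,\Phi(H).$$
This completes the proof.
\end{proof}

\subsection{Consequences}

Taking $\gamma=(1,\ldots,1)$ in Theorems~\ref{thm:far} and~\ref{thm:near} proves~\eqref{eq:main}. We restate it in terms of the poset.

\begin{corollary}\label{cor:main}
For $n\ge3$,
$$\max_{v\in J_n}d(v,\w_n)=2^{n-1}\left(1-\Theta\left(\sqrt{\frac{\log\log n}{\log n}}\right)\right).$$
The same estimate holds for the maximum over proper linear games, over self-dual linear games, and over linear games with one generator.
\end{corollary}

The number of symmetry classes, that is, classes of equally desirable players, affects the order of the answer only until it reaches about $\log n$.

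\begin{corollary}
Let $k\ge 1$ and $h=\min(k,1+\log n)$. Among games in $J_n$ with at most $k$ symmetry classes, counting the dummies as a class, the least value of $\kappa(v)$ is $\Theta(\Phi(h))$.
\end{corollary}

\begin{proof}
These games form the union of the sets $J_\gamma$ for which $\gamma$ has at most $k$ parts, and each such $\gamma$ has $H(\gamma)\le h$. Conversely, let $k'=\min(k,1+\lfloor\log_2n\rfloor)$. Take $N_j=2^{j-1}$ for $j<k'$, and $N_{k'}=n$. Each term of $H(\gamma)$ is then at least $\frac12$, so $H(\gamma)\ge k'/2\ge h/4$. Now apply Theorems~\ref{thm:far} and~\ref{thm:near}.
\end{proof}

Gotsman and Linial~\cite{GL} showed that a self-dual weighted game has $\sum_i\beta_i^2\ge\frac12$. We obtain the counterpart for linear games.

\begin{corollary}
For $n\ge3$, the least value of $\sum_i\beta_i(v)^2$ over self-dual games $v\in J_n$ is $\Theta(\log\log n/\log n)$.
\end{corollary}

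\begin{proof}
The upper bound is part of Theorem~\ref{thm:far}. A self-dual game has $\E v=0$, so the lower bound follows from~\eqref{eq:kappabeta} and Theorem~\ref{thm:near}.
\end{proof}

Mason and Parsley enumerate the linear games that are proper \emph{and} have one generator. By Corollary~\ref{cor:main}, neither condition alone changes the leading term of the greatest distance. Together they halve it.

\begin{corollary}
The greatest distance from a proper game in $J_n$ with one generator to $\w_n$ is $(1-o(1))\,2^{n-2}$.
\end{corollary}

\begin{proof}
If $v=\langle A\rangle$ is proper, then $A^c\not\ge A$, so $A$ contains a strict majority of some committee $K(r)$. Let $g\in\w_n$ be strict majority rule in that committee. Then $W_v\subset W_g$, and
$$d(v,g)+d(v,\langle[n]\rangle)=|W_g|-1<2^{n-1}.$$
Hence $d(v,\w_n)<2^{n-2}$.

Conversely, let $v'=\langle A\rangle\in J_{n-1}$ be given by Theorem~\ref{thm:far} with $\gamma=(1,\ldots,1)$, and let $v=\langle A\cup\{n\}\rangle$. Player $n$ has a veto, so $v$ is proper. Fixing $x_n=1$ turns $v$ into $v'$. It turns any $g\in\w_n$ into a constant or a member of $\w_{n-1}$. By Lemma~\ref{lem:thresholds}, the correlation of either with $v'$ is at most $\kappa(v')$. So $d(v,g)\ge2^{n-2}(1-\kappa(v'))$, and $\kappa(v')\to0$.
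\end{proof}

\section{Future directions}\label{sec:future}

Our upper and lower constants do not match, and we have not tried to optimize them. We do not know whether
$$\sqrt{\frac{\log n}{\log\log n}}\;\min_{v\in J_n}\kappa(v)$$
converges, or whether games with one generator achieve the best leading constant.

A second question concerns approximation by several weighted games. Each of our examples is determined by the outcomes of $O(\log n)$ weighted games. By Remark~\ref{rmk:combinations}, a correlation bounded away from zero requires $\Omega(\sqrt{\log n/\log\log n})$ of them. It would be interesting to close this gap.

Finally, linearity is the weakest of the trading conditions that lead up to weightedness~\cite{TZ}. Suppose that no two winning coalitions of $v$ can trade players so that both become losing. Must $\kappa(v)$ then be bounded below by a positive constant?

\end{document}
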